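# Adaptive Coding Achieves the Cut-Set Bound of Gaussian Two-Way Relay Channels with One Noiseless Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats the full-duplex Gaussian two-way relay channel (GTRC) without a direct link. The model lets each source adapt its input to what it hears from the relay, but the known lattice schemes do not use this freedom. We give two schemes in which one source does. Let $P_1,P_2$ be the uplink signal-to-noise ratios (SNRs). Scheme 1 concerns the uplink with noiseless feedback to one source. It shows that the capacity for computing the sum of the messages, over a prime field that may grow with the blocklength, is exactly $\frac12\log(1+\min(P_1,P_2))$. Scheme 2 concerns the GTRC with downlink noise variances $N_1\le N_2$. It comes within $\frac12\log\big(1+\sqrt{(1+P_2)N_1/N_2}\big)$ of the cut-set bound for each user, so that bound is the capacity region when $N_1=0$. We also prove outer bounds for non-adaptive codes. They show that adaptation strictly enlarges the capacity region for all $P_1,P_2>0$, provided that the downlink SNR of node 2 is finite and at least $P_1$, and $N_1$ is small enough. In a limit of very unequal uplinks with $N_1=0$, the gain is at least 0.18 bit.

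## I. Introduction

We consider two nodes that can reach each other only through a relay. Each node hears the relay while it is still transmitting, so its input may depend on its past outputs. We ask whether this *adaptation* increases capacity.

The question goes back to Shannon's two-way channel [1]. Han showed that adaptation is useless on the Gaussian two-way channel [2]. Cheng and Devroye found further two-way networks in which it is useless or gives a bounded gain [3].

For the two-way relay channel, amplify-, decode- and compress-and-forward strategies were studied in [4], [5]. Lattice codes allow the relay to decode only a sum of codewords. With equal uplink SNRs $P$, this gives the rate $\frac12\log(\frac12+P)$ [6], [7], whereas the cut-set bound is $\frac12\log(1+P)$. For general uplinks, Nam, Chung and Lee [8] achieved
$$R_i=\Big[\tfrac12\log\Big(\frac{P_i}{P_1+P_2}+P_i\Big)\Big]^+,\qquad i=1,2,\tag{1}$$
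subject to the downlink capacities. This is within $\frac12$ bit of the cut-set bound. Ghasemi-Goojani and Behroozi [9] added time sharing and reported gaps of about 0.266 bit, with the worst case at very unequal uplinks. Other rate pairs come from rescaled lattices [10] and non-Gaussian inputs [11]. The models of [8] and [9] allow adaptation, but all these lattice schemes are non-adaptive. Their gap to the uplink capacities remains however good the downlinks are.

Here we show that one good downlink removes this gap.

- With noiseless feedback to a single source, the sum can be computed at the cut-set rate at every SNR (Theorem 1). As in [7], the field size may grow with the blocklength.
- In the GTRC, the gap to the cut-set bound tends to zero with $N_1$, for all values of the other parameters. This gives the capacity region for $N_1=0$ (Theorem 2 and Corollary 1).
- Non-adaptive codes cannot approach both uplink capacities when $N_2>0$. Hence adaptation is strictly better if the downlink to node 2 supports the uplink capacity of node 1 and $N_1$ is small (Theorems 3 and 4, Corollaries 2 and 3).

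We know of no earlier proof that adaptation helps on this channel. Our results give no improvement for equal downlinks.

The idea is as follows. Node 1 decodes the signal of node 2 block by block, and so learns the noise at the relay. It then runs the linear feedback scheme of Elias, Schalkwijk and Kailath [12], [13] as if node 2 were silent. The decoder of that scheme is linear, so the relay can apply it without removing the signal of node 2. The result is the message point of node 1, plus a term known to node 2, plus an exponentially small error. Quantizing it costs a constant overhead, which is spread over many channel uses.

Linear feedback was used on the multiple-access channel by Ozarow [14], on the dirty-paper channel by Merhav and Weissman [15], and with modulo operations over noisy feedback links by Ben-Yishai and Shayevitz [16]. In those works the receiver decodes the messages, whereas our relay decodes neither. Our feedback link uses standard Wyner–Ziv lattice quantization [17]. The outer bounds borrow the transport argument of Polyanskiy and Wu [18] and Gross's method of differentiating norms along a semigroup [19]. Like [20], they track how much the relay reveals about its own noise.

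Section II gives the model and the tools. Section III presents the two schemes. Section IV contains the outer bounds and the gaps. Section V gives numerical examples, and Section VI concludes.

## II. Preliminaries: Lattices and Channel Model

### A. Notations and Channel Model

Logarithms are natural unless bits are specified, and $C(x)=\frac12\log(1+x)$. We write $|\cdot|$ for the Euclidean norm and $\|U\|=(\mathbb E|U|^2)^{1/2}$.

**MAC phase.** The relay receives
$$Y^{(t)}=X_1^{(t)}+X_2^{(t)}+Z^{(t)},$$
where the $Z^{(t)}$ are i.i.d. $\mathcal N(0,1)$ and node $i$ has expected average power at most $P_i$. In the notation of [9], $P_1=P/N_R$ and $P_2=gP/N_R$.

**Broadcast phase.** At the same time, the relay sends $X_R^{(t)}$, a function of $Y^{t-1}$ with power at most $P_R$. Node $i$ receives $Y_i^{(t)}=X_R^{(t)}+Z_i^{(t)}$, with independent $\mathcal N(0,N_i)$ noise. Put $\Gamma_i=P_R/N_i$. We label the nodes so that $\Gamma_1\ge\Gamma_2$. The numbers $P_1,P_2,\Gamma_2$ are positive and finite, and $\Gamma_1=\infty$ is allowed.

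The nodes have independent uniform messages $W_1,W_2$ of rates $R_1,R_2$, and each must decode the other's message with vanishing error probability. In an *adaptive* code, $X_i^{(t)}$ is a function of $(W_i,Y_i^{t-1})$. In a *non-adaptive* code, it is a function of $W_i$ alone. The closures of the two sets of achievable pairs are denoted by $\mathcal C_{\rm a}$ and $\mathcal C_{\rm na}$.

The *computation problem* involves only the uplink. The messages are independent and uniform on $\mathbb F_K^m$, and the relay must output their sum. The prime $K$ may depend on the blocklength, and the rate is $m\log K$ divided by the blocklength. Feedback to node $i$ means that $X_i^{(t)}$ may depend on $Y^{t-1}$.

### B. Lattice Definitions and Coding Facts

A lattice $\Lambda\subset\mathbb R^n$ has a nearest-neighbor quantizer $\mathcal Q_\Lambda$ and a Voronoi region $\mathcal V$. Its second moment $q$ is the power per dimension of a uniform point of $\mathcal V$.

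For all $q,\xi>0$ there is a lattice of some dimension $k$ with second moment $q$ and Voronoi volume at least $(2\pi eq/(1+\xi))^{k/2}$ [21]. For $n$ a multiple of $k$, we take $\Lambda$ to be the product of $n/k$ copies of it.

**Lemma 1** (Dithering [17], [21]). *Let $D$ be uniform on $\mathcal V$ and independent of $(Y,U)$, and put $\hat Y=\mathcal Q_\Lambda(Y+D)-D$. Then $\hat Y-Y$ is uniform on $\mathcal V$ and independent of $(Y,U)$. The mean number of points of $\Lambda-D$ in a fixed set equals the volume of the set divided by $\mathrm{Vol}(\mathcal V)$.*

We use two classical coding theorems. In both, every codeword meets the power constraint and the error probability is exponentially small in $n$.

- **(F1)** Suppose additive noise is i.i.d. over sub-blocks of length $k$, with power $\nu$ per dimension. Then every rate below $C(P/\nu)$ is achievable with power $P$ [22].
- **(F2)** For $\alpha\in(0,1)$, random superposition coding delivers any rate below $C(\alpha\Gamma_1)$ to node 1, together with any rate below $C(\Gamma_2)-C(\alpha\Gamma_2)$ to node 2. Averaged over the codebook, the error bound holds for each message pair [23].

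## III. Adaptive Codes

### A. Relay Strategies

A *frame* consists of $L=\lceil\sqrt n\,\rceil$ blocks of $n$ channel uses. Fix $p\in(0,P_1)$ and a noise power $\nu$. Put
$$\beta=\frac p{p+\nu},\qquad c=(1-\beta)^{-1/2},\qquad\text{so that}\quad\log c=C(p/\nu).$$
Given a message point $\theta\in\mathbb R^n$ and noise vectors $Z_{\rm eff}(1),\dots,Z_{\rm eff}(L)$, define
$$X_1(1)=\theta,\qquad X_1(b+1)=c\big[X_1(b)-\beta\big(X_1(b)+Z_{\rm eff}(b)\big)\big].\tag{2}$$

**Lemma 2.** *(a) For arbitrary vectors $X_2(b)$, put*
$$T=\beta\sum_{b=1}^Lc^{1-b}\big(X_1(b)+X_2(b)+Z_{\rm eff}(b)\big),\qquad J=\beta\sum_{b=1}^Lc^{1-b}X_2(b).$$
*Then*
$$T=\theta+J-c^{-L}X_1(L+1).\tag{3}$$

*(b) Suppose the coordinates of $\theta$ are independent and bounded in absolute value by $\sqrt p$. Suppose the length-$k$ sub-blocks of the noise vectors are i.i.d. and independent of $\theta$, with a fixed law of mean zero, power $\nu$ per dimension and finite fourth moment. Then $\Pr\{|X_1(b)|^2>nP_1\}=O(1/n)$, uniformly in $b$.*

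*Proof.* For (a), multiply (2) by $c^{-b}$ and sum over $b$.

For (b), write (2) as $X_1(b+1)=c^{-1}X_1(b)-c\beta Z_{\rm eff}(b)$. Then
$$\|X_1(b+1)\|^2=(1-\beta)\|X_1(b)\|^2+\beta np,$$
so $\|X_1(b)\|^2\le np$ for all $b$. The sub-blocks of $X_1(b)$ are independent. Since $c>1$, Minkowski's inequality bounds their fourth moments uniformly in $b$. Chebyshev's inequality gives the claim. ∎

In both schemes node 1 obtains $Z_{\rm eff}(b)$ by decoding and then applies (2). If the resulting vector has energy above $nP_1$, it sends zero instead.

We analyze the ideal system in which node 1 knows the true noise and never sends zero. A *failure* is an encoding or decoding error, or an event $|X_1(b)|^2>nP_1$ with $b\le L+1$. The real and ideal systems agree until the first failure, so it suffices to bound the failure probability in the ideal system. The power constraints hold for every realization of the codebooks, dithers and bins. A good realization can therefore be fixed at the end.

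#### 1) Scheme 1: Computation with feedback

Assume noiseless feedback to node 1. Fix $0<R<C(\min(P_1,P_2))$. Choose $p<\min(P_1,P_2)$ and $R_0$ such that
$$R<C(p)<R_0<C(P_2).$$
Take $\nu=1$ and $Z_{\rm eff}=Z$. Let $K$ be a prime in $[e^{LR},2e^{LR}]$, and view the messages as vectors $u_1,u_2\in\{0,\dots,K-1\}^n$. For a small $\xi>0$, put
$$\Delta=\min\{\sqrt p,\ \xi\sqrt{\beta P_2}\}/K.$$

*Encoding:* Node 1 uses (2) with $\theta=\Delta u_1$.

Node 2 steers $J$ toward its own message point by successive refinement. Let $a=\sqrt{n\beta P_2}$ and let $\mathcal A$ be the shell $\{r:(1-\xi)a\le|r|\le(1+\xi)a\}$. Fix a vector $r_0$ with $|r_0|=a$. Then $r(1)=r_0+\Delta u_2$ lies in $\mathcal A$.

For each block, draw $\lceil e^{nR_0}\rceil$ independent codewords uniformly from the sphere of radius $\sqrt{nP_2}$. Node 2 sends the first codeword $X_2(b)$ for which
$$r(b+1)=c\big(r(b)-\beta X_2(b)\big)\in\mathcal A.\tag{4}$$

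We check that such a codeword exists. Let $|r(b)|=ta$, and let $\omega$ be the cosine of the angle between $r(b)$ and a codeword $x$. Then
$$|c(r(b)-\beta x)|^2/a^2=c^2\big(t^2-2t\sqrt\beta\,\omega+\beta\big).$$
This equals 1 at $t=1$, $\omega=\sqrt\beta$. For small $\xi$ and $|t-1|\le\xi$, the admissible values of $\omega$ thus form an interval within $O(\xi)$ of $\sqrt\beta$. Its length is bounded below independently of $n$ and $t$.

The density of $\omega$ is proportional to $(1-\omega^2)^{(n-3)/2}$, and $-\frac12\log(1-\beta)=C(p)$. A codeword is therefore admissible with probability $e^{-n(C(p)+O(\xi)+o(1))}$. Fix $\xi$ so small that, for large $n$, this probability lies between $e^{-nR'}$ and $\frac12$ for some $R'<R_0$. Then no codeword is admissible with probability at most $\exp(-e^{n(R_0-R')})$.

*Decoding at node 1:* From the feedback, node 1 forms $Y(b)-X_1(b)=X_2(b)+Z(b)$ and picks the codeword at the smallest angle to it. Choose $\omega_0\in\big(0,\sqrt{P_2/(1+P_2)}\big)$ with $-\frac12\log(1-\omega_0^2)>R_0$. The cosine of the true codeword exceeds $\omega_0$ except with exponentially small probability.

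Now condition on $r(b)$, the selected index, the selected codeword and $Z(b)$. Later codewords are uniform, and earlier ones are uniform conditioned on being inadmissible. Each has density at most twice the uniform one, so its cosine exceeds $\omega_0$ with probability at most $(1-\omega_0^2)^{n/2}e^{o(n)}$. By the union bound, node 1 finds $X_2(b)$, and hence $Z(b)$, except with exponentially small probability.

*Decoding at the relay:* The relay computes $T=\beta\sum_bc^{1-b}Y(b)$. Telescoping (4) gives $J=r(1)-c^{-L}r(L+1)$. By (3),
$$T-r_0=\Delta(u_1+u_2)-c^{-L}\big(X_1(L+1)+r(L+1)\big).\tag{5}$$
The total failure probability is $O(L/n)\to0$. If there is no failure, the last term has norm $O(\sqrt n\,c^{-L})$. This is $o(\Delta)$ because $R<\log c$. Rounding $(T-r_0)/\Delta$ gives the integer vector $u_1+u_2$, and thus the sum modulo $K$.

#### 2) Scheme 2: Feedback through the downlink

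In the GTRC, the feedback must be quantized and must share the downlink with the data. Fix $\alpha\in(0,1)$, $q>(1+P_2)/(\alpha\Gamma_1)$, and positive rates
$$R_1<\min\Big\{C\Big(\frac{P_1}{1+q}\Big),\ C(\Gamma_2)-C(\alpha\Gamma_2)\Big\},\qquad R_2<C\Big(\frac{P_2}{1+q}\Big).\tag{6}$$
Take $\nu=1+q$, and choose $p<P_1$ with $R_1<\log c$. By the choice of $q$, there are $\xi>0$ and a feedback rate $R_F$ with
$$C\Big(\frac{1+P_2}q\Big)+\log(1+\xi)<R_F<C(\alpha\Gamma_1).\tag{7}$$
Let $\Lambda$ be the lattice of Section II-B for these $q$ and $\xi$. Put $K=\lceil e^{LR_1}\rceil$ and $\Delta=\sqrt p/K$.

*Encoding:* Node 1 maps its message $u\in\{0,\dots,K-1\}^n$ to $\theta=\Delta u$ and uses (2). In each block, node 2 sends a new message of rate $R_2$ with a code from (F1).

The relay quantizes $Y(b)$ with a fresh dither $D(b)$. By Lemma 1,
$$\hat Y(b)=X_1(b)+X_2(b)+Z_{\rm eff}(b),$$
where $Z_{\rm eff}(b)$ is $Z(b)$ plus an independent uniform point of $\mathcal V$. This noise meets the hypotheses of (F1) and of Lemma 2(b). The points of $\Lambda$ are assigned independently and uniformly to $\lceil e^{nR_F}\rceil$ bins, afresh for each block. The relay sends node 1 the bin index of $\hat Y(b)+D(b)$.

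*Decoding at node 1:* By Chebyshev's inequality,
$$|\hat Y(b)-X_1(b)|^2\le n(1+P_2+q)(1+\xi)$$
except with probability $O(1/n)$. A ball of radius $\sqrt{n\rho}$ has volume at most $(2\pi e\rho)^{n/2}$, and $D(b)$ is independent of $X_1(b)$. By Lemma 1, the mean number of points of $\Lambda-D(b)$ in this ball around $X_1(b)$ is at most
$$\big[(1+\xi)^2(1+P_2+q)/q\big]^{n/2}.$$
By (7), the probability that a wrong one has the received bin index is exponentially small.

Node 1 therefore recovers $\hat Y(b)$. It subtracts $X_1(b)$ and decodes $X_2(b)$. This gives it both the message of node 2 and $Z_{\rm eff}(b)$.

*Decoding at node 2:* At the end of the frame, the relay computes $T=\beta\sum_bc^{1-b}\hat Y(b)$ and sends node 2 the vector
$$M=\operatorname{round}(4T/\Delta)\bmod 4K.\tag{8}$$
Node 2 knows $J$, which depends only on its own codewords. By (3),
$$M-4J/\Delta\equiv4u+\epsilon\pmod{4K}.$$
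If there is no failure, every coordinate of $\epsilon$ has absolute value at most $\frac12+4c^{-L}\sqrt{nP_1}/\Delta=\frac12+o(1)$. Node 2 thus recovers $u$.

The rate of $M$ is $L^{-1}\log(4K)=R_1+o(1)$ per channel use. So $M$ carries no asymptotic overhead, although the relay has decoded nothing.

### B. Broadcast Phase

Divide time into slots of $n$ channel uses. A *round* has $2L$ slots and carries two independent frames, one in the odd slots and one in the even slots.

The bin index produced in a slot is broadcast in the next slot. It thus reaches node 1 before the next block of the same frame begins. The two vectors (8) of a round are spread evenly over the slots of the following round.

Each slot must then carry rate $R_F$ to node 1 and rate $R_1+o(1)$ to node 2. By (6), (7) and (F2), a fresh superposition code in each slot does this with exponentially small error probability.

We send $B$ rounds of data and use one more round to finish broadcasting. The failure probability is $O(BL/n)$, and the rates are multiplied by $B/(B+1)$. We let $n\to\infty$ and then $B\to\infty$.

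The next two theorems record what the schemes achieve.

**Theorem 1.** *For all $P_1,P_2>0$, the capacity of the computation problem with noiseless feedback to one or both nodes is $C(\min(P_1,P_2))$.*

*Proof.* Scheme 1 achieves every smaller rate. It does not use the ordering of the nodes, so either one may receive the feedback.

For the converse, allow feedback to both nodes and consider a code of length $n'$. Given $W_2$, the sum determines $W_1$, and $X_2^{(t)}$ is a function of $Y^{t-1}$. By the inequalities of Fano and Jensen,
$$n'R-o(n')\le I(W_1;Y^{n'}|W_2)\le\sum_t\big[h(X_1^{(t)}+Z^{(t)})-h(Z^{(t)})\big]\le n'C(P_1).$$
The same argument gives $R\le C(P_2)$. ∎

**Theorem 2.** *Let $\Gamma_1\ge\Gamma_2$, $\alpha\in(0,1)$ and $q=(1+P_2)/(\alpha\Gamma_1)$. Then $\mathcal C_{\rm a}$ contains all nonnegative pairs with*
$$R_1\le\min\Big\{C\Big(\frac{P_1}{1+q}\Big),\ C(\Gamma_2)-C(\alpha\Gamma_2)\Big\},\qquad R_2\le C\Big(\frac{P_2}{1+q}\Big).$$

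*Proof.* Scheme 2 and the broadcast phase achieve (6) for every larger $q$. Take the closure. ∎

## IV. Outer Bound

The cut-set bound holds for adaptive codes [8]. It reads
$$R_1\le R_1^O=\min\{C(P_1),C(\Gamma_2)\},\qquad R_2\le R_2^O=\min\{C(P_2),C(\Gamma_1)\}.\tag{9}$$

**Corollary 1.** *Let $N_1\le N_2$ and $\eta=\sqrt{(1+P_2)N_1/N_2}$. Then*
$$\big([R_1^O-C(\eta)]^+,\ [R_2^O-C(\eta)]^+\big)\in\mathcal C_{\rm a}.$$
*In particular, if $N_1=0$, then $\mathcal C_{\rm a}$ is the rectangle (9).*

*Proof.* If $0<\eta<\Gamma_2$, take $\alpha=\eta/\Gamma_2$ in Theorem 2, so that $q=\alpha\Gamma_2=\eta$. Then use $C(x/(1+\eta))\ge C(x)-C(\eta)$.

If $\eta\ge\Gamma_2$, then $R_1^O\le C(\eta)$, and one-way decode-and-forward achieves $(0,R_2^O)$.

If $N_1=0$, then $q=0$ for every $\alpha$, and we let $\alpha\to0$. ∎

### A. Calculating the Gap of Non-Adaptive Codes

Consider non-adaptive codes of length $n$ whose error probabilities vanish and whose rates tend to $(R_1,R_2)$. The codewords $X_1,X_2\in\mathbb R^n$ are independent and finitely supported. Subtracting their means changes no mutual information and does not increase power, so we take them to be centered.

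Let $S=X_1+X_2$ and $Y=S+Z$, and let $V$ be the whole output sequence of node 2. Then $(X_1,X_2)\to S\to Y\to V$ is a Markov chain. Fano's inequality and data processing give, for every $\Gamma_1$,
$$I(X_1;V|X_2)\ge nR_1-o(n),\qquad I(X_2;Y|X_1)\ge nR_2-o(n),\qquad I(Y;V)\le nC(\Gamma_2).\tag{10}$$

Let $Y_t=Y+\sqrt t\,Z'$ for $t>0$, where $Z'$ is an independent standard Gaussian vector. For side information $U$, let $\rho_U$ be the score of $Y_t$ given $U$, that is, the gradient of its conditional log-density. We write $\rho$ when there is no side information. Tweedie's formula gives
$$\rho_U=\frac{\mathbb E[Y|Y_t,U]-Y_t}t,\qquad\text{and in particular}\qquad\rho_S=\frac{S-Y_t}{1+t}.\tag{11}$$
Hence $\rho_U=\mathbb E[\rho_{U,U'}|Y_t,U]$. By de Bruijn's identity [24] and orthogonality,
$$I(U';Y|U)-I(U';Y_{t_0}|U)=\frac12\int_0^{t_0}\|\rho_{U,U'}-\rho_U\|^2\,dt\tag{12}$$
whenever $I(U';Y|U)<\infty$. The limit at $t=0$ follows from data processing and the lower semicontinuity of mutual information.

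#### 1) Gap for all powers

**Theorem 3.** *For all $P_1,P_2>0$ and $\Gamma_2<\infty$, there is $\kappa>0$ such that, for every $\Gamma_1$, no pair in $\mathcal C_{\rm na}$ has $R_i\ge C(P_i)-\kappa$ for both $i$.*

*Proof.* Otherwise, a diagonal argument gives a sequence of codes satisfying (10) with $R_i=C(P_i)$. Put $\sigma^2=1+P_1+P_2$.

*Step 1: the best estimate of $S$ from $Y$ is almost linear.* Let $G\sim\mathcal N(0,(1+P_2)I)$. By (10), the divergence of $X_2+Z$ from $G$ is at most $nC(P_2)-I(X_2;Y|X_1)=o(n)$. Talagrand's inequality [25] bounds the squared Wasserstein distance by $2(1+P_2)$ times this divergence. So there is a coupling, independent of $X_1$, with $\|X_2+Z-G\|^2=o(n)$.

Let $\tilde Y=X_1+G$ and $\tilde X=X_1+\sqrt v\,Z''$, where $v=(1+P_2)/P_2$ and $Z''$ is an independent standard Gaussian vector. Let $f$ be the density of $(\tilde X,Y)$. The function $\log f(x,y)+|y|^2/2$ is convex in $y$. Also, $\nabla_y\log f(\tilde X,Y)=-\mathbb E[Z|\tilde X,Y]$. Therefore
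$$h(\tilde X,\tilde Y)\le-\mathbb E\log f(\tilde X,\tilde Y)\le h(\tilde X,Y)+\sqrt n\,\|\tilde Y-Y\|+\tfrac12\|\tilde Y-Y\|^2=h(\tilde X,Y)+o(n).$$

Since $1/v+1/(1+P_2)=1$, we have $I(X_1;\tilde X,\tilde Y)=I(X_1;X_1+Z)\ge nC(P_1)-o(n)$. Together with $h(Y)\le\frac n2\log(2\pi e\sigma^2)$, this gives
$$h(\tilde X|Y)\ge\frac n2\log\frac{2\pi e\,v(1+P_1)(1+P_2)}{\sigma^2}-o(n)=\frac n2\log\big(2\pi e(v+D_1)\big)-o(n),$$
where $D_1=P_1(1+P_2)/\sigma^2$.

The Gaussian maximum-entropy bound now gives $\|X_1-\mathbb E[X_1|Y]\|^2\ge nD_1-o(n)$. The linear estimate $P_1Y/\sigma^2$ has squared error at most $nD_1$. By orthogonality, $\|\mathbb E[X_1|Y]-P_1Y/\sigma^2\|^2=o(n)$. The same argument applies to $X_2$. With $\lambda=(P_1+P_2)/\sigma^2$, we obtain
$$\mathbb E[S|Y]=\lambda Y+\zeta,\qquad z:=\|\zeta\|/\sqrt n\to0.$$

*Step 2: comparison of scores.* Put $\chi=\rho_{S,V}-\rho_S$ and
$$A(t)=\|\rho_V-\rho\|^2/n,\qquad B(t)=\|\chi\|^2/n.$$
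By (10) and (12), $\int_0^\infty B\,dt\le2I(V;Y|S)/n\le2C(\Gamma_2)$.

Let $U$ be either $V$ or a constant. Then $\rho_U=\mathbb E[\rho_S+\chi|Y_t,U]$. The Markov chain and (11) give
$$\mathbb E[S|Y_t,U]=\lambda(Y_t+t\rho_U)+\mathbb E[\zeta|Y_t,U].$$
Combining these two identities,
$$(1+t-\lambda t)\rho_U=(\lambda-1)Y_t+\mathbb E[\zeta+(1+t)\chi\,|\,Y_t,U].$$
Subtract the two cases of $U$. A difference of nested conditional expectations is an orthogonal projection, and $1+t-\lambda t\ge1$. Hence $\sqrt A\le z+(1+t)\sqrt B$. For $t\le1$ this implies
$$A-B\le3tB+4z\sqrt B+z^2.\tag{13}$$

*Step 3: contradiction.* Apply (12) twice and use $I(V;Y)-I(V;Y|S)=I(V;S)$. This gives
$$\frac n2\int_0^s(A-B)\,dt=I(V;S|Y_s)=I(V;X_1,X_2|Y_s)\ge I(X_1;V|X_2)-I(X_1;Y_s|X_2).$$
The right side is at least $n\ell(s)-o(n)$, where $\ell(s)=C(P_1)-C(P_1/(1+s))$. By (13), uniformly in $s\le1$,
$$2\ell(s)\le3\int_0^stB(t)\,dt+o(1).$$
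Divide by $s^2$, integrate over $[s_0,1]$, and use $\int_t^\infty s^{-2}ds=1/t$. Letting $n\to\infty$, we get
$$\int_{s_0}^1\frac{\ell(s)}{s^2}\,ds\le3C(\Gamma_2)\qquad\text{for every }s_0\in(0,1).$$
But $\ell(0)=0$ and $\ell'(0)>0$, so the left side diverges as $s_0\to0$. ∎

**Corollary 2.** *(a) Let $P_1,P_2>0$ and $P_1\le\Gamma_2<\infty$. Then $\mathcal C_{\rm na}\subsetneq\mathcal C_{\rm a}$ for all sufficiently large $\Gamma_1$, finite or infinite.*

*(b) For every $P_1=P_2>0$, feedback to one node strictly increases the computation capacity.*

*Proof.* (a) If $\Gamma_1\ge P_2$, then $R_i^O=C(P_i)$ for both $i$. Take $\Gamma_1$ so large that $C(\eta)<\kappa$, and compare Corollary 1 with Theorem 3.

(b) Suppose the rate $R$ is achievable for computation without feedback. Broadcasting the decoded sum shows that $(R,R)\in\mathcal C_{\rm na}$ when $\Gamma_1=\Gamma_2=2P_1$. By Theorem 3, $R<C(P_1)-\kappa$. Compare this with Theorem 1. ∎

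#### 2) Gap for $R_2$

We now quantify the gain when $P_1\gg P_2$. This is the regime $g\to0$, in which the gap of user 2 in [9] is largest. Define the continuous increasing function
$$\psi(d)=\min_{\tau\ge4}\Big\{\frac12\log\tau+\frac{d-\tau}{2\tau}\Big\}=\begin{cases}\log2+(d-4)/8,&0\le d\le4,\\ \frac12\log d,&d\ge4.\end{cases}$$

**Lemma 3.** *Let $X,X'$ be jointly distributed, finitely supported vectors in $\mathbb R^n$ with $\|X-X'\|^2\le nd$. Let $Z$ be an independent standard Gaussian vector. Then*
$$I(X;X')\ge\tfrac12I(X;X+Z)+\tfrac12I(X';X'+Z)-n\psi(d).$$

*Proof.* Let $\pi$ be the law of $X$, and let $\varphi_s$ be the $\mathcal N(0,sI)$ density. For $s\in[1,2]$ and positive weights $w$ with $\mathbb E\log w(X)=0$, put
$$\Phi(y)=\sum_x\pi(x)w(x)\varphi_s(y-x),\qquad f(w,s)=\log\int\Phi^s,\qquad F(s)=\min_wf(w,s).$$
If $w$ leaves every compact set, its largest entry tends to infinity, and so does $f$, uniformly in $s$. Hence the minimum is attained and $F$ is continuous. We first show that
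$$F(2)\le-h(X+Z).\tag{14}$$

Fix $s\in(1,2)$ and a minimizer $w$. Define
$$\mu=\Phi^se^{-f},\qquad\mu_x(y)=w(x)\varphi_s(y-x)\Phi(y)^{s-1}e^{-f},$$
so that $\sum_x\pi(x)\mu_x=\mu$ is a probability density. The derivative of $f$ with respect to $\log w(x)$ is $s\,\pi(x)\int\mu_x$. By the Lagrange condition, $\int\mu_x$ does not depend on $x$. Each $\mu_x$ is therefore a probability density.

The Gaussian logarithmic Sobolev inequality [19] bounds the divergence from $\mathcal N(x,sI)$ by $s/2$ times the relative Fisher information. Apply it to $\mu_x$ and average over $x$:
$$(s-1)\,\mathbb E_\mu\log\Phi-f\le\tfrac s2(s-1)^2\,\mathbb E_\mu|\nabla\log\Phi|^2.$$
Since $\Phi$ is a finite Gaussian mixture, we may differentiate under the integral and integrate by parts. The heat equation gives
$$\partial_sf=\mathbb E_\mu\log\Phi-\tfrac s2(s-1)\,\mathbb E_\mu|\nabla\log\Phi|^2.$$
Together these show that $(s-1)\partial_sf-f\le0$.

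We have $F\le f(w,\cdot)$, with equality at $s$. So the continuous function $F(s)/(s-1)$ has a nonpositive upper right derivative on $(1,2)$, and it is nonincreasing. For $w\equiv1$ and $s=1$, we have $f=0$ and $\partial_sf=-h(X+Z)$. Hence $\limsup_{s\downarrow1}F(s)/(s-1)\le-h(X+Z)$, which proves (14).

Now take the minimizers $w,w'$ at $s=2$ for $X,X'$, with mixtures $\Phi,\Phi'$. For $\tau\ge4$, let $H(x,x')=w(x)w'(x')\varphi_\tau(x-x')$. Under the product of the marginals, the mean of $H$ is
$$\int\Phi\,(\varphi_{\tau-4}*\Phi')\le\Big(\int\Phi^2\int\Phi'^2\Big)^{1/2}\le e^{-\frac12h(X+Z)-\frac12h(X'+Z)},$$
where convolution with $\varphi_0$ is the identity. The Donsker–Varadhan inequality gives
$$I(X;X')\ge\tfrac12h(X+Z)+\tfrac12h(X'+Z)-\frac n2\log(2\pi\tau)-\frac{nd}{2\tau}.$$
Substitute $h(X+Z)=I(X;X+Z)+\frac n2\log(2\pi e)$, do the same for $X'$, and optimize over $\tau$. ∎

**Theorem 4.** *Let $(R_1,R_2)\in\mathcal C_{\rm na}$, and put $\delta=C(P_1+P_2)-R_1$ and $\varepsilon=C(\Gamma_2)-R_1$. Then, for every $\Gamma_1$,*
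$$R_2\le\frac\delta2+\psi\Big(\big(\sqrt{P_2}+2\sqrt\delta+2\sqrt\varepsilon\big)^2\Big).$$

*Proof.* We have $I(S;V)\ge I(X_1;V|X_2)$ and $I(S;Y)\le nC(P_1+P_2)$. By (10) and the Markov chain,
$$I(S;Y|V)\le n\delta+o(n),\qquad I(V;Y|S)\le n\varepsilon+o(n).$$

Put $m=\|S-\mathbb E[S|Y]\|^2/n$. The vector $Y_t+(1+t)\rho_V$ is an estimate of $S$ from $(Y,V,Z')$, so its squared error is at least $nm$. By (11), $\|\rho_V-\rho_S\|^2\ge nm/(1+t)^2$. Integrate over $t>0$, use the triangle inequality through $\rho_{S,V}$, and apply (12):
$$\sqrt m\le\sqrt{2\delta}+\sqrt{2\varepsilon}+o(1).$$

Draw $S'$ from the conditional law of $S$ given $Y$, conditionally independently of everything else. Then $S'$ has the same law as $S$, and $\|S'-S\|^2=2nm$. Thus $\|S'-X_1\|^2\le nd$ with $d=(\sqrt{P_2}+\sqrt{2m})^2$. Data processing and Lemma 3 give
$$\begin{aligned}I(X_2;Y|X_1)&=I(S;Y)-I(X_1;Y)\le I(S;Y)-I(X_1;S')\\&\le\tfrac12\big[I(S;Y)-I(X_1;X_1+Z)\big]+n\psi(d).\end{aligned}$$
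By (10), the left side is at least $nR_2-o(n)$ and the bracket is at most $n\delta+o(n)$. Let $n\to\infty$. ∎

**Corollary 3.** *Fix $P_2$, take $N_1=0$, and let $\Gamma_2=P_1\to\infty$. Then $(C(P_1),C(P_2))\in\mathcal C_{\rm a}$ throughout. Any non-adaptive rate pairs with $C(P_1)-R_1\to0$ satisfy*
$$\limsup R_2\le\psi(P_2).$$
*For $P_2\ge4$ this bound is attained, so the limiting gain from adaptation is exactly $C(1/P_2)$. For $P_2=3$ the limiting gain is at least $1/8$ nat, which exceeds 0.18 bit.*

*Proof.* The first claim is Corollary 1. The second follows from Theorem 4, since $\delta,\varepsilon\to0$. For $P_2\ge4$, the lattice rates (1) satisfy $C(P_1)-R_1\to0$ and $R_2\to\frac12\log P_2=\psi(P_2)$. Finally, $C(3)-\psi(3)=1/8$. ∎

## V. Discussion and Numerical Result

Table I evaluates Theorem 2 for $P_1=P_2=\Gamma_2=1$, with $\alpha$ chosen as in Corollary 1. For comparison, the lattice rates (1) sum to 0.585 bit, and decoding both messages at the relay gives 0.792 bit. Neither value improves as $N_1$ decreases.

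**Table I.** Rates of Scheme 2 in bits. The cut-set bound is 0.5 bit per user.

| $N_1/N_2$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $0$ |
|---|---|---|---|---|
| $R_1$ | 0.405 | 0.468 | 0.490 | 0.5 |
| $R_2$ | 0.454 | 0.484 | 0.495 | 0.5 |

Theorem 4 also separates the two capacity regions on an explicit channel with finite parameters. Take
$$P_1=\Gamma_2=1000,\qquad P_2=3,\qquad N_1/N_2=10^{-6},\qquad R_1=C(1000)-0.001.$$
Here $\eta=0.002$ and $C(\eta)<0.001$, so Corollary 1 allows $R_2=0.998$ bit. In Theorem 4 we have $\varepsilon=0.001$ and $\delta<0.0025$, and the argument of $\psi$ is below 3.593. At this $R_1$, every pair in $\mathcal C_{\rm na}$ therefore has $R_2<0.929$ bit.

Scheme 2 needs unequal downlinks because its feedback describes the relay's noise, which is of no use to node 2. The feedback must be sent below the noise level of node 2 and still be readable at node 1.

## VI. Conclusion

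When one source learns the relay's noise, it can send its message through a linear statistic whose interference the other source can remove. This gives the exact computation capacity of the two-user Gaussian uplink with feedback, over growing prime fields. It also gives the exact capacity region of the GTRC with one noiseless downlink. Together with the outer bounds for non-adaptive codes, it shows that adaptation can strictly increase the capacity of the GTRC, including on channels with finite SNRs. We have not determined the capacity region for general $N_1>0$, or whether adaptation helps when the two downlinks are equal.

## References

[1] C. E. Shannon, "Two-way communication channels," *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, 1961.

[2] T. S. Han, "A general coding scheme for the two-way channel," *IEEE Trans. Inf. Theory*, 1984.

[3] Z. Cheng and N. Devroye, "Two-way networks: When adaptation is useless," arXiv:1206.6145.

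[4] B. Rankov and A. Wittneben, "Achievable rate regions for the two-way relay channel," *Proc. IEEE ISIT*, 2006.

[5] D. Gündüz, E. Tuncel and J. Nayak, "Rate regions for the separated two-way relay channel," *Proc. Allerton Conf.*, 2008.

[6] M. P. Wilson, K. Narayanan, H. Pfister and A. Sprintson, "Joint physical layer coding and network coding for bi-directional relaying," arXiv:0805.0012.

[7] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," arXiv:0908.2119.

[8] W. Nam, S.-Y. Chung and Y. H. Lee, "Capacity of the Gaussian two-way relay channel to within 1/2 bit," arXiv:0902.2438.

[9] S. Ghasemi-Goojani and H. Behroozi, "Nested lattice codes for Gaussian two-way relay channels," arXiv preprint, January 2013.

[10] J. Zhu and M. Gastpar, "Gaussian multiple access via compute-and-forward," arXiv:1407.8463.

[11] S. H. Lim, C. Feng, A. Pastore, B. Nazer and M. Gastpar, "A joint typicality approach to algebraic network information theory," arXiv:1606.09548.

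[12] P. Elias, "Channel capacity without coding," *MIT RLE Quarterly Progress Report*, 1956.

[13] J. P. M. Schalkwijk and T. Kailath (Part I) and J. P. M. Schalkwijk (Part II), "A coding scheme for additive noise channels with feedback," *IEEE Trans. Inf. Theory*, 1966.

[14] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, 1984.

[15] N. Merhav and T. Weissman, "Coding for the feedback Gel'fand–Pinsker channel and the feedforward Wyner–Ziv source," *IEEE Trans. Inf. Theory*, 2006.

[16] A. Ben-Yishai and O. Shayevitz, "Interactive schemes for the AWGN channel with noisy feedback," *IEEE Trans. Inf. Theory*, 2017.

[17] R. Zamir, *Lattice Coding for Signals and Networks*, Cambridge University Press, 2014.

[18] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

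[19] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, 1975.

[20] X. Wu, L. P. Barnes and A. Özgür, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," *IEEE Trans. Inf. Theory*, 2019.

[21] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inf. Theory*, 1996.

[22] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968, Ch. 7.

[23] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011, Ch. 5.

[24] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, 1959.

[25] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.
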